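# Sharp Variance Bounds for Welfare and Value Functionals under Sequential Choice of Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the welfare and value functionals of the first-best treatment rule when the experimenter may choose each subject's covariates and treatment in light of earlier outcomes. We assume a known target density, sub-Gaussian errors with Lipschitz variances, and a regular, interior treatment boundary. The regression functions and the value weight have Hölder smoothness $s>1$ in dimension $d\ge2$. With a random sample, value functionals such as the optimally treated share cannot in general be estimated faster than $n^{-s/(2s+1)}$. We construct an experiment with a bounded number of waves that gives $\sqrt n$-asymptotically normal estimates for every $s$ and $d$. Its asymptotic variance is $(2\lfloor\lambda\rfloor+1)^2$ times the information bound, where $\lambda=\log\{1+(d-1)/(2s)\}/\log s$. Our main result is a matching lower bound: for Gaussian errors and non-integer $\lambda$, no sequential design and estimator have a smaller local asymptotic minimax risk. The optimal variance is then exactly $1,9,25,\dots$ times the information bound, and it jumps as smoothness and dimension vary. For the welfare functional the factor is always one.

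## 1. Introduction

This paper asks how far inference under optimal treatment assignment can be improved by designing the experiment that produces the data.

A subject with covariates $x\in\mathcal X=[0,1]^d$ and treatment $a\in\{0,1\}$ has mean outcome $\mu(x,a)$. The conditional average treatment effect (CATE) is $h(x)=\mu(x,1)-\mu(x,0)$. For a known target density $f$ and a known function $v_0$, Chen, Chen and Gao (2025) study the welfare and value functionals

$$
W(h)=\int[h(x)]_+f(x)\,dx,\qquad V(h)=\int \mathbb 1\{h(x)\ge0\}\,v_0(x)f(x)\,dx .
$$

The choice $v_0\equiv1$ gives the share of the population that should be treated. Given enough smoothness, they obtain asymptotic normality at rate $n^{-1/2}$ for $W$, but only at the one-dimensional nonparametric rate for $V$. The reason is that the derivative of $V$ is an integral over the hypersurface $\{h=0\}$, and few randomly sampled subjects lie near that set.

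Their motivating example is a small pilot program for a much larger population. The organizer of such a program may be able to choose whom to enrol, and so to concentrate later subjects near the estimated boundary. We determine the best asymptotic variance that this freedom can deliver.

Let $\bar\sigma(x)$ be the sum of the outcome standard deviations in the two arms. Smooth one-dimensional submodels give the information bounds $\tau_W^2$ and $\tau_V^2$, where

$$
\tau_W=\int_{\{h\ge0\}}\bar\sigma f\,dx,\qquad
\tau_V=\int_{\{h=0\}}\frac{\bar\sigma\,|v_0|\,f}{\|\nabla h\|}\,d\mathcal H^{d-1}. \tag{1}
$$

Both are finite. Under the assumptions of Section 2, with Gaussian errors for the lower bounds, our findings are as follows.

For the welfare functional, $\tau_W^2$ is the optimal variance for every $s>1$ and $d\ge 2$.

The value functional also becomes $\sqrt n$-estimable for every such $s$ and $d$, but its information bound can be unattainable. Put

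$$
\lambda=\frac{\log\{1+(d-1)/(2s)\}}{\log s}. \tag{2}
$$

If $\lambda$ is not an integer, the local asymptotic minimax variance over all sequential experiments is

$$
(2\lfloor\lambda\rfloor+1)^2\,\tau_V^2 .
$$

For $s=2$, the factor is $1$ when $d\le4$, $9$ when $6\le d\le12$, and $25$ when $14\le d\le28$. For $d=2$, it jumps from $1$ to $9$ as $s$ falls through $(1+\sqrt3)/2$, and it passes through every odd square as $s\downarrow1$. When $\lambda$ is an integer, we show only that the factor lies between the two adjacent odd squares.

#### Closely Related Literature

Chen and Gao (2026) prove the lower bound $n^{-s/(2s+1)}$ for $V$ under random sampling and attain it under smoothness conditions. Munch and Gerds (2026) study the related sublevel-set probabilities of the CATE.

With sequential sampling, the closest result we know comes from nested simulation. Giles and Haji-Ali (2019) estimate the probability that a conditional mean is nonnegative with error $O(n^{-1/2}\log n)$, by adapting the number of replications at each covariate value. They need no smoothness in the covariates. Under our assumptions, we remove the logarithm, obtain a limit distribution, and identify the optimal constant.

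Efficiency in adaptive experiments is studied by Hahn, Hirano and Karlan (2011), Armstrong (2022), and Li and Simchi-Levi (2026). Kato et al. (2024) also let the experimenter choose the covariate density, and obtain the variance $(\int\bar\sigma f)^2$ for the average treatment effect. Our welfare theorem is a modest extension of their result and serves as a benchmark. Bickel and Ritov (1988) and Ritov and Bickel (1990) showed that a finite information bound may be unattainable because the $\sqrt n$ rate fails. Here the rate and asymptotic normality survive, and only the constant changes.

Our upper bound combines several known devices:

- Sequential estimation of a single root at rate $\sqrt n$ is classical (Robbins and Monro, 1951; Lai and Robbins, 1979).
- Castro and Nowak (2008) and Yu, Banerjee and Ritov (2025) recover a boundary from searches along lines.
- Telescoping bias corrections are the basis of multilevel Monte Carlo (Giles, 2008). Frikha (2016) applies them to root finding, and Bujok, Hambly and Reisinger (2015) to piecewise linear functions of a conditional mean.
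- Taylor expansions with independent subsamples are used for bias reduction by Koltchinskii and Li (2023), among others.

To our knowledge, the odd-square constant and the argument for the matching lower bound are new.

Section 2 gives the model and explains the constant informally. Sections 3 and 4 treat $W$ and $V$. Appendix A contains the proofs.

## 2. Model Setup and Information Bounds

### 2.1 The Model and the Criteria

A *design* chooses $(X_i,D_i)\in\mathcal X\times\{0,1\}$, for $i=1,\dots,n$, as a measurable function of the earlier observations and an independent random seed. Given this information, the outcome is drawn from a law $P(\cdot\mid X_i,D_i)$, and we write

$$
Y_i=\mu(X_i,D_i)+\epsilon_i,
$$

where $\epsilon_i$ has conditional mean zero and variance $\sigma^2(X_i,D_i)$. Thus $\bar\sigma(x)=\sigma(x,0)+\sigma(x,1)$. A *wave* is a group of subjects whose assignments use only the outcomes of earlier groups. Random sampling is a design with one wave.

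Fix $d\ge2$ and $s>1$, and let $\ell=\lceil s\rceil-1$. The norm $\|\cdot\|_s$ of the Hölder space $\Lambda^s$ is the sum of the sup norms of the partial derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Let $\mathcal S$ be the support of $f$.

**Assumption 1 (Model).** For known $s$ and known constants $L,\underline c>0$:

(a) $\|\mu(\cdot,a)\|_s\le L$ for $a=0,1$.

(b) $E[e^{t\epsilon}\mid x,a]\le e^{L^2t^2/2}$ for all real $t$, and $\sigma(\cdot,a)$ is $L$-Lipschitz and at least $\underline c$.

(c) If $x\in\mathcal S$ and $|h(x)|\le\underline c$, then $\|\nabla h(x)\|\ge\underline c$ and $\operatorname{dist}(x,\partial\mathcal X)\ge\underline c$.

**Assumption 2 (Functional).** The density $f$ is known and bounded. The weight $w=v_0f$ is known and belongs to $\Lambda^s(\mathcal X)$.

Let $\mathcal P$ be the class of laws satisfying Assumption 1. For $\Phi\in\{W,V\}$, a sequence of designs and estimators *attains the variance* $v(P)$ if:

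1. $\limsup_n\sup_{P\in\mathcal P}\{nE_P(\hat\Phi-\Phi(h))^2-v(P)\}\le0$;
2. $\sqrt n(\hat\Phi-\Phi(h))\to_d N(0,v_\infty)$ along every sequence $P_n\in\mathcal P$ with $v(P_n)\to v_\infty$;
3. the same data give a uniformly consistent estimator of $v(P)$.

Wald intervals are then asymptotically valid, uniformly where $v(P)$ is bounded away from zero.

For lower bounds, fix $P_0\in\mathcal P$ with Gaussian errors, regression function $\mu_0$ and CATE $h_0$. Let $\mathcal N_\delta$ consist of the Gaussian laws with the same variances and with $\max_a\|\mu(\cdot,a)-\mu_0(\cdot,a)\|_s\le\delta$. For $0<B\le\infty$, define

$$
\mathcal R_n(\Phi;\delta,B)=\inf_{\text{designs},\ \hat\Phi}\ \sup_{P\in\mathcal N_\delta}E_P\min\{n(\hat\Phi-\Phi(h))^2,B\}.
$$

The design and estimator in this infimum may depend on $P_0$. Working with finite $B$ ensures that a lower bound is not caused by rare large errors.

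### 2.2 Functional Derivatives under Covariate Choice

Chen, Chen and Gao (2025) compute the derivatives in a direction $\nu(x,a)$:

$$
DW[\nu]=\int_{\{h\ge0\}}\{\nu(x,1)-\nu(x,0)\}f\,dx,\qquad
DV[\nu]=\int_{\{h=0\}}\frac{\nu(x,1)-\nu(x,0)}{\|\nabla h\|}\,w\,d\mathcal H^{d-1}.
$$

In the Gaussian submodel $\mu+\theta\nu$, a subject at $(x,a)$ carries information $\nu^2(x,a)/\sigma^2(x,a)$. Random sampling averages this quantity, which gives an $L^2$ norm in which $DV$ is unbounded. An experimenter can maximize it, so the relevant norm becomes $\|\nu/\sigma\|_\infty$.

Both derivatives are bounded in this norm. Their operator norms are $\tau_W$ and $\tau_V$, approached by smooth approximations of $(2a-1)\sigma$ and $(2a-1)\sigma\operatorname{sign}(w)$, respectively. This is why we call the squares of (1) information bounds.

### 2.3 Why the Two Functionals Still Differ

This subsection is heuristic. Write

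$$
\alpha=\frac{2s}{2s+d-1},\qquad\text{so that } s^\lambda=1/\alpha .
$$

Suppose that we search for the boundary along $n/m$ random lines, using $m$ subjects on each. These subjects can be placed within about $m^{-1/2}$ of the crossing point. They miss narrower features of $h$, which can have height nearly $m^{-s/2}$. This bias need not average out over lines, so we want $m\gg n^{1/s}$.

The boundary as a whole can be learned to accuracy about $n^{-\alpha/2}$. The choice of lines therefore contributes an error of order $n^{-\alpha/2}(m/n)^{1/2}$, so we also want $m\ll n^\alpha$.

When $\lambda<1$, one value of $m$ meets both requirements. Otherwise the bias must be measured, by comparison with deeper searches on fewer lines. One comparison can raise the depth from $m$ to nearly $m^s$, so $\lfloor\lambda\rfloor$ comparisons are needed. Each has twice the cost and twice the variance of a direct measurement, and so adds $2\tau_V$ to the optimal standard deviation. Theorem 3 shows that no design avoids these additions.

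For $W$, an undecided band around the boundary contributes little, and nothing comparable is needed.

## 3. Estimation and Inference for the Welfare Functional

Both of our designs begin with a pilot of $o(n)$ subjects. It gives estimates of $\mu$, $h$, $\nabla h$ and $\sigma$ with uniform errors at most $n^{-\gamma}$, for some $\gamma=\gamma(s,d)>0$, except with probability smaller than every power of $n$. We call this the *pilot event*.

A *query* at $x$ enrols one subject there, treats them with probability $\hat p=\hat\sigma(x,1)/\{\hat\sigma(x,0)+\hat\sigma(x,1)\}$, and records

$$
Z=\hat h(x)+\Big(\frac D{\hat p}-\frac{1-D}{1-\hat p}\Big)\{Y-\hat\mu(x,D)\}.
$$

Conditionally on a pilot in the pilot event, $Z$ is uniformly sub-Gaussian, and

$$
EZ=h(x),\qquad \operatorname{Var}Z=\bar\sigma^2(x)+O(n^{-\gamma}). \tag{3}
$$

**Theorem 1 (Welfare).** *Under Assumptions 1 and 2, a design with two waves attains the variance $\tau_W^2(P)$ for $W$. For every $P_0\in\mathcal P$ with Gaussian errors and every $\delta>0$,*

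$$
\lim_{B\to\infty}\liminf_{n\to\infty}\mathcal R_n(W;\delta,B)\ge\tau_W^2(P_0).
$$

## 4. Estimation and Inference for the Value Functional

### 4.1 A Root-n Design

The next two lemmas hold conditionally on the pilot, on the pilot event, uniformly over $\mathcal P$. The letter $c$ denotes a positive constant.

**Lemma 1 (Reduction to lines).** *The pilot determines a number $V^\circ$ and a disjoint union $\mathcal Z$ of boundedly many $(d-1)$-dimensional cubes. Each $z\in\mathcal Z$ indexes a segment on which $h$ has exactly one zero, and*

$$
V(h)=V^\circ+\int_{\mathcal Z}G(z)\,dz,\qquad \tau_V=\int_{\mathcal Z}\tau(z)\,dz .
$$

*Here $G$ and $\tau\ge0$ are defined in (6) below, $G$ has bounded $\Lambda^s$ norm on each cube, and $\tau$ is bounded. The pilot gives an estimate $\hat\tau$ with $\sup|\hat\tau-\tau|=O(n^{-c})$.*

**Lemma 2 (Estimation on one line).** *Fix $s'\in(1,s)$ and $\alpha_0>0$. For $z\in\mathcal Z$ and $n^{\alpha_0}\le m\le n$, there is an estimator $T_m(z)$, using $m$ queries in a bounded number of waves, such that uniformly in $z$ and $m$, for each $p<\infty$,*

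$$
|ET_m-G|\le Cm^{-s'/2},\qquad mE(T_m-G)^2=\tau^2+O(n^{-c}),\qquad \|T_m-G\|_{L^p}\le C_pm^{-1/2}.
$$

Let $J=\lfloor\lambda\rfloor$. Since $s^{J+1}\alpha>1$, we can fix $1<\kappa<s'<s$ with $\kappa^{J+1}\alpha>1$. Choose powers of two

$$
m_j\asymp n^{\kappa^{j-J-1}},\qquad j=0,\dots,J .
$$

Fix $\tilde\alpha\in(\kappa^{-J-1},\alpha)$ and put $\tilde m=\lceil n^{\tilde\alpha}\rceil$. Divide $\mathcal Z$ into cubes with side of order $\tilde m^{-1/(2s)}$. In each cube, compute $T_{\tilde m}$ on a regular grid of $(\ell+1)^{d-1}$ points, and interpolate by a polynomial of degree $\ell$ in each variable. Call the result $\tilde G$. This uses $O(\tilde m^{1/\alpha})=o(n)$ subjects, leaving $n'=n-o(n)$.

Let $\pi$ be the density on $\mathcal Z$ proportional to $\hat\tau+1/\log n$. For each $j$, draw

$$
N_j=\Big\lfloor \frac{n'}{(2J+1)m_j}\Big\rfloor
$$

independent lines $z_{ji}$ from $\pi$. Using fresh subjects throughout, compute

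$$
\Delta_0(z)=T_{m_0}(z)-\tilde G(z),\qquad \Delta_j(z)=T_{m_j}(z)-\bar T_{j-1}(z)\quad(j\ge1),
$$

where $\bar T_{j-1}(z)$ averages $m_j/m_{j-1}$ independent runs of $T_{m_{j-1}}(z)$. The cost is $N_0m_0+2\sum_{j\ge1}N_jm_j\le n'$. The estimator is

$$
\hat V=V^\circ+\int_{\mathcal Z}\tilde G+\sum_{j=0}^J\frac1{N_j}\sum_{i=1}^{N_j}\frac{\Delta_j(z_{ji})}{\pi(z_{ji})}, \tag{4}
$$

with $\hat V=V^\circ$ if $\mathcal Z$ is empty.

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, the estimator (4), truncated to a large fixed interval, attains the variance $(2\lfloor\lambda\rfloor+1)^2\tau_V^2(P)$. The number of waves depends only on $s$ and $d$.*

The standard error is $(2J+1)\int\hat\tau/\sqrt n$.

### 4.2 A Lower Bound for All Sequential Designs

**Theorem 3 (Lower bound).** *Under Assumption 2, for every $P_0\in\mathcal P$ with Gaussian errors and every $\delta>0$,*

$$
\lim_{B\to\infty}\liminf_{n\to\infty}\mathcal R_n(V;\delta,B)\ge(2\lceil\lambda\rceil-1)^2\,\tau_V^2(P_0).
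$$

There is no restriction here on the number of waves. The bound holds in every $\Lambda^s$ neighbourhood of $\mu_0$, even when $\mu_0$ itself is infinitely smooth.

**Corollary (Exact constant).** *In the setting of Theorem 3, if $\lambda$ is not an integer, then*

$$
\lim_{\delta\downarrow0}\liminf_{n}\mathcal R_n(V;\delta,\infty)=\lim_{\delta\downarrow0}\limsup_{n}\mathcal R_n(V;\delta,\infty)=(2\lfloor\lambda\rfloor+1)^2\tau_V^2(P_0).
$$

*If $\lambda$ is an integer, both limits lie between $(2\lambda-1)^2\tau_V^2(P_0)$ and $(2\lambda+1)^2\tau_V^2(P_0)$.*

**Remark 1 (Recruiting from a finite population).** Suppose that errors are Gaussian and that subjects must be chosen from $N$ candidates with observed covariates, drawn independently from a density bounded below on $\mathcal X$. The lower bounds still apply. If $N/n^{1+d/2}\to\infty$, so do the normal limits.

To see this, choose $r_n\ge1/n$ with $nr_n^2\to0$ and $Nr_n^d/n\to\infty$. With probability tending to one, every cell of a grid with mesh of order $r_n$ contains at least $n$ candidates. Replace each requested subject by an unused candidate from the same cell. By the chain rule, the Kullback–Leibler divergence between the two outcome sequences is $O(nr_n^2)=o(1)$.

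**Remark 2 (Scope).** Some remainders in the proofs vanish only logarithmically. The results identify the limit of what design can achieve, and we make no claim about the performance of (4) in moderate samples.

## Appendix A. Main Proofs

Throughout, $n$ is large. Positive constants $C,c$ may change from line to line, but do not depend on $n$, on $P\in\mathcal P$, or on the design. An event is *very likely* if its complement has probability $O(n^{-p})$ for every $p$, uniformly.

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\theta$ have the cosine-squared prior on $\Theta=[-T/\sqrt n,T/\sqrt n]$, whose Fisher information is at most $10n/T^2$. Suppose that the data follow a smooth family with information $I(\theta)$, and that $\psi$ is continuously differentiable. Then every estimator satisfies

$$
E\{\hat\psi-\psi(\theta)\}^2\ge\frac{\{E\psi'(\theta)\}^2}{EI(\theta)+10n/T^2}. \tag{5}
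$$

If $|\psi'|\le C$, the same bound holds for the loss truncated at $B/n$ whenever $B\ge(2CT)^2$. Indeed, projecting $\hat\psi$ onto $\psi(\Theta)$ does not increase its error and makes that error at most $2CT/\sqrt n$.

### A.1 The Pilot and the Proof of Lemma 1

Take a grid on $\mathcal X$ with mesh of order $n^{-1/(8d)}$, and assign $\lceil n^{1/2}\rceil$ subjects to each arm at each node. This costs $O(n^{5/8})$ subjects. By Bernstein's inequality, it is very likely that all sample means and standard deviations have errors at most $n^{-1/5}$. Nearest-node values and difference quotients then have uniform errors at most $n^{-\gamma}$, for some $\gamma(s,d)>0$.

In the upper bounds we condition on a pilot in this event. If a later step is undefined, we report zero. We truncate final estimates to a fixed interval containing a neighbourhood of all possible parameter values. Complements of very likely events then affect neither the normalized risk nor the limit law.

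Put $c_*=\underline c/(4\sqrt d)$. Choose $r_0\le\underline c/2$ such that, for every $P\in\mathcal P$, the gradient $\nabla h$ varies by at most $c_*$ over distance $r_0$. Let $r>0$ be a sufficiently small constant. Choose finitely many points $x_q\in\mathcal S$ and smooth functions $\zeta_q\ge0$, supported in the balls $B(x_q,r)$, that sum to one on $\mathcal S$.

Call $q$ *active* if $|\hat h(x_q)|\le3Lr$. Since $h$ is $2L$-Lipschitz, on an inactive ball it has the sign of $\hat h(x_q)$ and satisfies $|h|\ge Lr/2$. Let $V^\circ$ be the sum of $\int\zeta_qw$ over the inactive balls with positive sign.

If $q$ is active, then $|h(x_q)|\le4Lr\le\underline c$, so Assumption 1(c) applies at $x_q$. The largest coordinate, in absolute value, of the estimated gradient selects a signed axis $t$ such that $\partial_th\ge c_*$ on $B(x_q,r_0)\subset\mathcal X$. Write $x=(z,t)$ with origin at $x_q$.

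For $z\in[-r,r]^{d-1}$ we have $|h(z,0)|\le Cr$. Thus $h(z,\cdot)$ has a unique zero $g(z)$ in this ball, and $(z,g(z))\in B(x_q,r_0/2)$. The implicit function theorem gives $\|g\|_s\le C$.

Let $\mathcal Z$ be the disjoint union of these cubes over active $q$, and define

$$
\Psi(z,t)=\int_t^\infty(\zeta_qw)(z,u)\,du,\qquad G(z)=\Psi(z,g(z)),\qquad
\tau(z)=\frac{\zeta_q|w|\bar\sigma}{\partial_th}(z,g(z)). \tag{6}
$$

Fubini's theorem gives the formula for $V$. The formula for $\tau_V$ follows because $d\mathcal H^{d-1}/\|\nabla h\|=dz/\partial_th$ on the graph of $g$. Since $\Psi$ and $g$ have bounded $\Lambda^s$ norms, so does $G$.

A minimizer $\hat g(z)$ of $|\hat h(z,\cdot)|$ on the segment satisfies $|\hat g-g|\le2n^{-\gamma}/c_*$. Evaluating the pilot estimates at $(z,\hat g(z))$ estimates both $\tau(z)$ and the slope $\partial_th(z,g(z))$ with uniform error $O(n^{-c})$. ∎

The same coordinates show that, for all small $u>0$,

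$$
\int f\,\mathbb 1\{|h|\le u\}\le Cu . \tag{7}
$$

### A.2 Proof of Theorem 1

Let $A_+=\{\hat h>n^{-\gamma}\}$ and $A_0=\{|\hat h|\le n^{-\gamma}\}$. Then

$$
W(h)=\int_{A_+}hf+\int_{A_0}[h]_+f,
$$

and $\int_{A_0}f=O(n^{-\gamma})$ by (7). Either term is omitted if its domain has $f$-measure zero.

Write $\tilde\sigma=\hat\sigma(\cdot,0)+\hat\sigma(\cdot,1)$ and $\hat\tau_W=\int_{A_+}\tilde\sigma f=\tau_W+o(1)$. Query $n_1=n-o(n)$ independent points drawn from the density $\mathbb 1_{A_+}\tilde\sigma f/\hat\tau_W$. The estimator

$$
\int_{A_+}\hat hf+\frac{\hat\tau_W}{n_1}\sum_i\frac{Z_i-\hat h(X_i)}{\tilde\sigma(X_i)}
$$

is unbiased for the first term. By (3), its variance is $\{\tau_W^2+o(1)\}/n$. Its summands have bounded fourth moments, so it is asymptotically normal.

For the second term, take $M=2^K\asymp n/\log^2n$. For each $j=0,\dots,K$, draw $M2^{-j}$ points from $f$ conditioned on $A_0$, and query each point $2^j$ times. Let $\bar Z_k$ be the mean of the first $k$ queries at a point. Average $[\bar Z_{2^j}]_+-[\bar Z_{2^{j-1}}]_+$ over the points, omitting the subtracted term when $j=0$.

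Each of these $K+1$ independent averages has variance $O(1/M)$. Their sum estimates $E([h(X)]_+\mid X\in A_0)$ with bias $O(M^{-1/2})$, at cost $(K+1)M=o(n)$. After multiplication by $\int_{A_0}f$, the mean squared error is $O(n^{-1-2\gamma}\log^3n)$. This proves the upper bound.

For the lower bound, fix $\iota\in(0,1)$ and smooth functions $u_a$ with $(1-\iota)\sigma(\cdot,a)\le u_a\le\sigma(\cdot,a)$. In the submodel $\mu_0(x,a)+\theta(2a-1)u_a(x)$, every design has $I(\theta)\le n$. By (7), the derivative of $W$ in $\theta$ is at least $(1-\iota)\tau_W-o(1)$ on $\Theta$. Apply (5), and then let $T\to\infty$ and $\iota\downarrow0$. ∎

### A.3 Proof of Lemma 2

Suppress $z$. Let $\beta=h'(g)$, and let $\hat\beta$ be its pilot estimate. Define $\eta>0$ by $s(1-8\eta)=s'$, and put

$$
m'=\lceil m^{1-2\eta}\rceil,\qquad \omega=m^{-1/2+4\eta},\qquad\text{so that }\omega^s=m^{-s'/2}.
$$

**Step 1: Localization.** The interval $I=[\hat g-2n^{-\gamma}/c_*,\ \hat g+2n^{-\gamma}/c_*]$ contains $g$, and $h'/\hat\beta=1+O(n^{-c})$ on it. Start at $t_0=\hat g$. Given $t_k$, let $\bar Z_k$ be the mean of $m'$ queries there, and let $t_{k+1}$ be the projection of $t_k-\bar Z_k/\hat\beta$ onto $I$. Then

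$$
|t_{k+1}-g|\le Cn^{-c}|t_k-g|+C|\bar Z_k-h(t_k)|.
$$

After a number of steps depending only on $s$ and $d$, we reach a point $t_*$ for which

$$
|t_*-g|\le m^{-1/2+2\eta} \tag{8}
$$

is very likely. Condition on $t_*$, and assume (8) for now.

**Step 2: Reduction to a smooth function of finitely many means.** Put $y_j=h(t_*+j\omega)/\omega$ for $j=0,\dots,\ell$. Then $y_j=\beta j+O(n^{-c})$. Let $Q_y=\sum_jy_jL_j$ be the interpolating polynomial, where $L_j$ are the Lagrange polynomials for the nodes $0,\dots,\ell$.

On a fixed neighbourhood of the compact set $\{\beta(0,1,\dots,\ell):c_*\le\beta\le2L\}$, we have $Q_y'\ge c_*/2$ on $[-1,1]$, and $Q_y$ has a unique zero $R(y)$ there. The function $R$ is smooth. After shrinking the neighbourhood, a cutoff extends it to a smooth, compactly supported function on $\mathbb R^{\ell+1}$.

The interpolation error satisfies $|h(t_*+\omega u)-\omega Q_y(u)|\le C\omega^s$ for $|u|\le1$. Hence $|t_*+\omega R(y)-g|\le C\omega^s$. Expanding $\Psi$ at $t_*$ gives

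$$
G=\Psi(t_*)+\omega F(y)+O(\omega^s),\qquad F(y)=\sum_{k=1}^{\ell}\frac{\Psi^{(k)}(t_*)}{k!}\omega^{k-1}R(y)^k. \tag{9}
$$

The function $F$ is known, and its derivatives of each order are uniformly bounded.

By (8), $|R(y)|\le C|y_0|\le Cm^{-2\eta}$. Since $\partial_jR=-L_j(R)/Q_y'(R)$ and $L_j(0)=\mathbb 1\{j=0\}$,

$$
\partial_0F(y)=\frac{(\zeta_qw)(g)}{\beta}+O(n^{-c}),\qquad \partial_jF(y)=O(m^{-2\eta})\quad(j\ge1). \tag{10}
$$

**Step 3: Bias correction.** Fix an integer $K$ with $3\eta K\ge s$. In one further wave, form independent unbiased estimates $\hat y^0,\dots,\hat y^K$ of $y$ by averaging queries and dividing by $\omega$. Use $m'$ queries for each coordinate, except that $\hat y_0^1$ receives all the remaining $m-O(m')$ queries. Every estimate has $L^p$ error $O(m^{-3\eta})$. Set

$$
T_m=\Psi(t_*)+\omega\sum_{k=0}^K\frac1{k!}F^{(k)}(\hat y^0)[\hat y^1-\hat y^0,\dots,\hat y^k-\hat y^0].
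$$

Given $\hat y^0$, the mean of the sum is the Taylor polynomial of $F$ at $\hat y^0$, evaluated at $y$. Its bias for $F(y)$ is therefore $O(m^{-3\eta(K+1)})$. With (9), this proves the bias bound.

The terms of second and higher order in the estimation errors contribute $O(\omega m^{-6\eta})=O(m^{-1/2-2\eta})$ in $L^p$. The linear term is $\omega\nabla F(y)\cdot(\hat y^1-y)$. By (10), its coordinates $j\ge1$ contribute $O(\omega m^{-5\eta})=O(m^{-1/2-\eta})$. Therefore

$$
T_m-G=\frac{(\zeta_qw)(g)}{\beta}\,\omega(\hat y^1_0-y_0)+O_{L^p}(m^{-1/2}n^{-c}).
$$

Here $\omega(\hat y_0^1-y_0)$ is the centred mean of $m\{1-O(n^{-c})\}$ queries at $t_*$. The other two claims follow from (3).

Finally, $T_m$ has bounded conditional moments even when (8) fails. That event therefore has a negligible effect on all three claims. ∎

### A.4 Proof of Theorem 2

The interpolation error for $G$ is $O(\tilde m^{-1/2})$. By the moment bounds of Lemma 2 and a union bound over the grid, it is very likely that

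$$
\sup|\tilde G-G|\le m_0^{-1/2}n^{-c}.
$$

Condition on such a $\tilde G$. The means in (4) telescope, giving

$$
E\hat V-V=\int_{\mathcal Z}(ET_{m_J}-G)=O(n^{-s'/(2\kappa)})=o(n^{-1/2}).
$$

For $j\ge1$ we have $m_j\asymp m_{j-1}^\kappa$ with $\kappa<s'$. Lemma 2 gives

$$
E[\Delta_j\mid z]=O(m_{j-1}^{-s'/2})=O(m_j^{-1/2}n^{-c}).
$$

The last bound also holds for $j=0$, by the accuracy of $\tilde G$. Put $k_0=1$ and $k_j=2$ for $j\ge1$. Independence of the runs gives

$$
m_j\operatorname{Var}(\Delta_j\mid z)=k_j\tau^2(z)+O(n^{-c}),\qquad E[\Delta_j^4\mid z]\le Cm_j^{-2}.
$$

Since $\tau\le\hat\tau+1/\log n\le\tau+2/\log n$, we have $\pi\ge c/\log n$ and $\int\tau^2/\pi=\tau_V^2+o(1)$. Thus

$$
n\operatorname{Var}\hat V=\sum_{j=0}^J\frac{n}{N_jm_j}\{k_j\tau_V^2+o(1)\}=(2J+1)^2\tau_V^2+o(1).
$$

The fourth moments of the independent centred summands of $\sqrt n\hat V$ total $O(\log^4n\sum_jN_j^{-1})$. This tends to zero because every $N_j$ grows polynomially. Lyapunov's theorem gives the normal limit, and $\int\hat\tau$ is uniformly consistent for $\tau_V$.

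All runs within each of the two post-pilot stages can proceed in parallel, which bounds the number of waves. ∎

### A.5 Proof of Theorem 3

We construct a family of mixtures indexed by $\theta$. In this family $V$ changes at speed nearly $(2J+1)\tau_V$, while every design collects information at most $n+o(n)$.

**Step 1: Scales.** Now let $J=\lceil\lambda\rceil-1\ge0$, so that $s^J<1/\alpha$. Fix $\kappa>s$ with $\kappa^J<1/\alpha$, and set

$$
b=n^{-1/(2s+d-1)},\qquad a_j=n^{-\kappa^{j-J}/2}\ \ (0\le j\le J),\qquad \omega_j=a_{j-1}n^{-3\eta}\ \ (1\le j\le J).
$$

We have $b^s=n^{-\alpha/2}$ and $a_j=a_{j-1}^\kappa$. Hence, for a sufficiently small fixed $\eta>0$,

$$
a_0/b^s\to0,\qquad na_0^2b^{d-1}\to0,\qquad a_j/\omega_j^s\to0,\qquad a_J=n^{-1/2}. \tag{11}
$$

Fix $T>0$ and $\iota\in(0,1)$. Constants below may depend on them.

**Step 2: The mixtures.** Choose a smooth function $\chi:\mathbb R^d\to[0,1]$, supported inside $(-1/2,1/2)^d$, with $\int\chi\ge1-\iota$. From a grid of side $b$, keep the cubes $C_k$ that meet $\{h_0=0\}\cap\mathcal S$. By the graph representation in A.1, there are $O(b^{1-d})$ of them. Let $x_k$ be their centres, and put $\chi_k(x)=\chi((x-x_k)/b)$. Averaging over translations of the grid shows that some translation satisfies

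$$
\int_{\{h_0=0\}}\sum_k\chi_k\,\frac{\bar\sigma|w|}{\|\nabla h_0\|}\,d\mathcal H^{d-1}\ge(1-\iota)\tau_V(P_0). \tag{12}
$$

Let $\xi_{kj}$, $0\le j\le J$, be independent with density $p_\xi(x)\propto\exp\{-1/(1-x^2)\}$ on $(-1,1)$. The score $p_\xi'/p_\xi$ has finite moments of all orders. Put $u^\circ=(1,2,\dots,2)\in\mathbb R^{J+1}$, with coordinates indexed from zero. For $\theta\in\Theta$, let

$$
\beta_{kj}=u^\circ_j\theta+a_j\xi_{kj},\qquad \bar\beta_k=\sum_{j=0}^J\beta_{kj}.
$$

Then $|\beta_{kj}|\le Ca_j$.

Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and zero outside $(-1,1)$. Put $\phi_0\equiv1$ and $\phi_j=\phi(\cdot/\omega_j)$ for $j\ge1$. Let $e_k\in\{-1,1\}$ be the sign of $w(x_k)$, chosen arbitrarily at zero, and set

$$
A_k(x)=e_k\bar\sigma(x_k)\chi_k(x),\qquad y_k(x)=h_0(x)+A_k(x)\bar\beta_k .
$$

The perturbed regression function is

$$
\mu(x,a)=\mu_0(x,a)+(2a-1)\sum_ke_k\sigma(x_k,a)\chi_k(x)\sum_{j=0}^J\beta_{kj}\phi_j(y_k(x)). \tag{13}
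$$

Thus the $j$th perturbation, for $j\ge1$, is confined to a window of width of order $\omega_j$ whose position is random.

We use two standard Hölder inequalities (Hörmander, 1976, Appendix A). The first is $\|uv\|_s\le C(\|u\|_s\|v\|_\infty+\|u\|_\infty\|v\|_s)$. The second is $\|\varphi\circ u\|_s\le C\|\varphi\|_s$ when $\|u\|_s$ is bounded. By (11), $\|y_k\|_s\le C$. The cells are disjoint, so

$$
\|\mu(\cdot,a)-\mu_0(\cdot,a)\|_s\le C\Big(a_0b^{-s}+\sum_{j\ge1}a_j\omega_j^{-s}\Big)\to0 .
$$

Every Gaussian law generated by (13) therefore belongs to $\mathcal N_\delta$ for large $n$.

**Step 3: The effect on $V$.** On $C_k$, the perturbed CATE is

$$
h=y_k-A_k\sum_{j\ge1}\beta_{kj}\{1-\phi_j(y_k)\}.
$$

Since $1-\phi_j(y)\le2|y|/\omega_j$ and $a_j/\omega_j\to0$, we have $|h-y_k|\le|y_k|/2$. So $h$ and $y_k$ have the same sign, and

$$
V(h)=V(h_0)+\sum_k\Gamma_k(\bar\beta_k),\qquad
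\Gamma_k(v)=\int_{C_k}w\,\big[\mathbb 1\{h_0+vA_k\ge0\}-\mathbb 1\{h_0\ge0\}\big].
$$

Near $C_k$, choose coordinates $(z,t)$ with $\partial_th_0\ge c_*$. For $|v|\le Ca_0$ we have $\|v\nabla A_k\|_\infty\le Ca_0/b\to0$. Hence $h_0+vA_k$ has a unique local zero $t_v(z)$ on each line through $C_k$, and $|t_v-t_0|\le Ca_0=o(b)$. Implicit differentiation gives

$$
\Gamma_k'(v)=\int\frac{wA_k}{\partial_t(h_0+vA_k)}(z,t_v(z))\,dz
=\int_{\{h_0=0\}}\chi_k\frac{\bar\sigma|w|}{\|\nabla h_0\|}\,d\mathcal H^{d-1}+o(b^{d-1}),
$$

uniformly in $k$ and $v$. For the last equality, note that $z$ ranges over a cube of volume $b^{d-1}$, that $\chi_k$ changes by $o(1)$ between $t_v$ and $t_0$, and that $e_kw=|w|+O(b)$ on $C_k$.

Put $\psi(\theta)=E[V(h)\mid\theta]$. Since $\partial_\theta\bar\beta_k=2J+1$, (12) gives

$$
(2J+1)(1-\iota)\tau_V(P_0)-o(1)\le\psi'(\theta)\le C. \tag{14}
$$

Given $\theta$, the variables $\Gamma_k(\bar\beta_k)$ are independent and bounded by $Ca_0b^{d-1}$. By (11),

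$$
E\{V(h)-\psi(\theta)\}^2\le Ca_0^2b^{d-1}=o(1/n). \tag{15}
$$

**Step 4: The information splits over cells.** Fix $\theta$ and a design. Let $\mathcal F_i$ be generated by the seed and the first $i$ observations, and let $n_k$ be the final number of observations in $C_k$.

The design rules do not depend on the unknown parameters. Hence the vectors $\beta_k$ are independent given $\mathcal F_i$. The posterior density of $\beta_k$ is proportional to its prior density times the Gaussian likelihood of the observations in $C_k$. It is smooth and compactly supported.

Let $U_k(m)$ be the gradient of the logarithm of this density after $m$ observations in the cell, evaluated at $\beta_k$. Then

$$
U_k(m)=U_k(0)+\sum_{i=1}^m\varepsilon_{ki}\nu_{ki},\qquad U_{kj}(0)=a_j^{-1}(p_\xi'/p_\xi)(\xi_{kj}).
$$

Here $\varepsilon_{ki}$ is the standardized error of the $i$th observation in the cell, and $\nu_{ki}=\nabla_{\beta_k}\mu(x,a)/\sigma(x,a)$ at its design point $(x,a)$. Differentiating (13) gives, uniformly,

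$$
\nu_{ki}=(2a-1)e_k\chi_k(x)\big(\phi_j(y_k(x))\big)_{j=0}^J+o(1). \tag{16}
$$

Indeed, $\sigma(x_k,a)/\sigma(x,a)=1+O(b)$, and differentiating through $y_k$ contributes $O(\max_{j\ge1}a_j/\omega_j)$.

The score for $\theta$ in the mixture model is $\sum_kS_k$, where

$$
S_k=E[-u^\circ\cdot U_k(0)\mid\mathcal F_n].
$$

The martingale $i\mapsto E[-u^\circ\cdot U_k(0)\mid\mathcal F_i]$ starts at zero and changes only when $C_k$ is sampled. Martingales for different cells are therefore orthogonal, and

$$
I(\theta)=\sum_kES_k^2 . \tag{17}
$$

We also need a maximal bound. Define

$$
H=\max_{k,\,j,\,0\le m\le n_k}\frac{|U_{kj}(m)|}{a_j^{-1}n^\eta+\sqrt m}.
$$

Condition on all the $\beta_k$ and fix $k,j,m$. The sum $\sum_{i\le m\wedge n_k}\varepsilon_{ki}\nu_{kij}$ is a Gaussian martingale transform whose squared coefficients total at most $4m$. It is thus sub-Gaussian with variance proxy $4m$, and there are only polynomially many such sums. Also, $n^{-\eta}\max_{k,j}|(p_\xi'/p_\xi)(\xi_{kj})|$ is bounded in $L^2$, because the score has all moments. Consequently,

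$$
EH^2\le C\log n. \tag{18}
$$

**Step 5: Changing the representation of the score.** Integration by parts in the posterior gives $E[U_k(n_k)\mid\mathcal F_n]=0$. Since $n_k$ is $\mathcal F_n$-measurable, every deterministic sequence of vectors $u(m)$ satisfies

$$
S_k=E[u(n_k)\cdot U_k(n_k)-u^\circ\cdot U_k(0)\mid\mathcal F_n]. \tag{19}
$$

We choose $u(m)$ to vary slowly on a logarithmic scale. For $1\le j\le J$, let $M_j=(a_{j-1}^{-1}n^\eta)^2$ and

$$
\rho_j(m)=\min\Big\{1,\frac{[\log(m/M_j)]_+}{2\eta\log n}\Big\},\qquad \rho_j(0)=0 .
$$

Then $\rho_1\ge\dots\ge\rho_J$. Set $\rho_{J+1}\equiv0$ and

$$
u_j(m)=u_j^\circ-2\rho_{j+1}(m),\qquad 0\le j\le J .
$$

Since $u(0)=u^\circ$, summation by parts writes the variable inside (19) as $Q_k+R_k$, where

$$
Q_k=\sum_{m=1}^{n_k}\varepsilon_{km}\,u(m)\cdot\nu_{km},\qquad
R_k=\sum_{m=1}^{n_k}\{u(m)-u(m-1)\}\cdot U_k(m-1).
$$

The increment $|u_j(m)-u_j(m-1)|$ is at most $C/(m\log n)$. It vanishes unless $j<J$ and $m>M_{j+1}$, and in that case $|U_{kj}(m-1)|\le2H\sqrt m$. Hence $|R_k|\le CH\sqrt{n_k}/\log n$. Since $\sum_kn_k\le n$, (18) gives

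$$
\sum_kER_k^2\le Cn/\log n . \tag{20}
$$

**Step 6: Windows are rarely hit too early.** Consider the $m$th observation in $C_k$, taken at $x$. Call it *early* if $\chi_k(x)\ge1/(2J+1)$ and, for some $j\ge1$, both $\rho_j(m)<1$ and $|y_k(x)|<\omega_j$. We claim that every other observation satisfies

$$
\chi_k(x)\Big|\sum_{j=0}^Ju_j(m)\phi_j(y_k(x))\Big|\le1. \tag{21}
$$

If $\chi_k(x)<1/(2J+1)$, this follows from $\sum_j|u_j(m)|\le2J+1$. Otherwise, let $r$ be the number of indices $j$ with $\rho_j(m)=1$. The terms with $j>r$ vanish because the observation is not early.

- If $r=0$, the sum is $1-2\rho_1(m)\in[-1,1]$.
- If $r\ge1$, then $u_0=-1$, $u_j=0$ for $0<j<r$, and $u_r\in[0,2]$. The sum is $-1+u_r\phi_r\in[-1,1]$.

This proves (21).

Next we bound the probability that subject $i$ is early. Given $\mathcal F_{i-1}$, the values of $x$, $k$ and $m$ are known. If $\chi_k(x)\ge1/(2J+1)$, the event $|y_k(x)|<\omega_j$ confines $\bar\beta_k$ to a known interval of length at most $C\omega_j$.

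Let $p$ be the current posterior density of $\beta_k$. With the other coordinates fixed, $\sup_{\beta_{k0}}p\le\int|\partial_0p|\,d\beta_{k0}$. Integrating over the other coordinates shows that the posterior density of $\bar\beta_k$ is everywhere at most

$$
\int|\partial_0p|=E\big[|U_{k0}(m-1)|\ \big|\ \mathcal F_{i-1}\big]\le(a_0^{-1}n^\eta+\sqrt m)\,E[H\mid\mathcal F_{i-1}].
$$

If $\rho_j(m)<1$, then $\sqrt m<a_{j-1}^{-1}n^{2\eta}=\omega_j^{-1}n^{-\eta}$. The term $a_0^{-1}n^\eta$ obeys the same bound. Multiply by the interval length, sum over $j$, and use (18). This gives

$$
\Pr(\text{subject } i\text{ is early})\le Cn^{-\eta}\sqrt{\log n}.
$$

By (16) and (21), $|u(m)\cdot\nu_{km}|\le1+o(1)$ for observations that are not early. It is bounded for all observations. The martingale isometry therefore gives

$$
\sum_kEQ_k^2=E\sum_k\sum_{m=1}^{n_k}\{u(m)\cdot\nu_{km}\}^2\le n+o(n). \tag{22}
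$$

**Step 7: Conclusion.** Apply Jensen's inequality to (19), and combine (17), (20) and (22). Uniformly over $\theta\in\Theta$ and over all designs,

$$
I(\theta)\le\sum_kE(Q_k+R_k)^2\le n+o(n).
$$

Now apply (5) with (14). By (15), replacing $\psi(\theta)$ with $V(h)$ changes the normalized truncated risk by $o(1)$. Thus, for all sufficiently large $B$,

$$
\liminf_n\mathcal R_n(V;\delta,B)\ge\frac{(2J+1)^2(1-\iota)^2\tau_V^2(P_0)}{1+10/T^2}.
$$

Let $B\to\infty$, then $T\to\infty$ and $\iota\downarrow0$. Since $2J+1=2\lceil\lambda\rceil-1$, the theorem follows. ∎

### A.6 Proof of the Corollary

For small $\delta$, all laws in $\mathcal N_\delta$ satisfy Assumption 1 with constants $2L$ and $\underline c/2$, so Theorem 2 applies to them. The coordinates of A.1, constructed from $h_0$, remain valid throughout $\mathcal N_\delta$. Formula (6) then shows that $\sup_{P\in\mathcal N_\delta}|\tau_V(P)-\tau_V(P_0)|\to0$ as $\delta\downarrow0$. This gives the upper bound, and Theorem 3 gives the lower bound. They coincide for non-integer $\lambda$, because then $2\lceil\lambda\rceil-1=2\lfloor\lambda\rfloor+1$. ∎
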